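# Iterating the Galerkin–ARIMA Residual Projection: A Szegő Theorem for Growing Orders and a Barrier for Bounded Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Galerkin–ARIMA estimator of Liu and Lin regresses a series on its lags and then regresses the residual on its own lags. We ask what happens when the second step is repeated indefinitely, with $k_n$ lags at stage $n$. If the orders are nondecreasing and unbounded, however slowly they grow, the population forecast risk converges to the Szegő–Kolmogorov innovation variance. No regularity of the spectrum is needed. If the orders are bounded and the innovation variance is positive, the risk converges to that variance only if it reaches it after finitely many stages, which forces the series to be a finite autoregression. With a constant order, the procedure succeeds at the first stage or never, even in the limit. In particular, neither two stages nor infinitely many stages of bounded order recover a moving-average component. An explicit inequality limits the total gain from further stages. For invertible ARMA processes and a large common order, two stages are asymptotically as good as infinitely many.

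## 1 Introduction

A forecaster who finds serial correlation in the errors of a model can refit the model, or can forecast the errors and add a correction. The second option is attractive when forecasts are updated often, because it needs only one more small regression.

Liu and Lin (2025) build Galerkin–ARIMA on this option. Their first stage projects the series on basis functions of $p$ lags. Their second stage projects the residual on basis functions of $q$ of its own lags, and stands in for the moving-average part of an ARIMA model. Both stages have closed forms.

The second stage applies the same operation as the first, and it leaves a residual to which the operation can be applied again. This suggests a question: *does repeated residual projection eventually extract everything that is predictable, and how many stages are worth running?* The risk decreases at every stage, but its limit is not evident. Fitted factors are never revised, and removing correlation at short lags creates correlation at longer ones.

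We make three contributions.

First, we prove a stagewise version of Szegő's theorem. The classical theorem reaches the innovation variance by optimizing a single long filter. We show that the product of the greedily fitted filters reaches it too, whenever the orders increase to infinity. Long memory, spectral zeros and singular spectral components are all allowed.

Second, we prove that bounded orders meet a barrier. Once the residual is nearly white, all later stages together remove only a small fraction of the remaining excess risk. Hence, for a nondeterministic process that is not a finite autoregression, a nondecreasing schedule attains the optimal risk **if and only if** it is unbounded.

Third, we apply these results to the estimator itself. For Gaussian data, polynomial Galerkin bases have the same large-sample limit as linear ones. The two-stage forecast is therefore inconsistent for every stable invertible ARMA model with a nontrivial moving-average part, which corrects the linear oracle claim of Liu and Lin (2025, Theorem 1). For a large common order, all stages after the first improve the excess risk by at most a constant factor.

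## 2 Background and Related Work

### 2.1 Classical Linear Prediction

Let $\lambda$ be normalized arc length on the unit circle $\mathbb T$. Let $\mu=w\,d\lambda+\mu_{\rm s}$ be a finite positive measure with infinite support and singular part $\mu_{\rm s}$. Define

$$
s_k(\mu)=\min\Big\{\int|A|^2d\mu:\ \deg A\le k,\ A(0)=1\Big\}.
$$

The unique minimizer is the *order-$k$ prediction polynomial* of $\mu$. We call a polynomial $A$ *stable* if $A(0)=1$ and $A$ has no zero in the closed unit disc. We use three classical facts (Simon, 2005, Chapters 1–2).

- **(F1)** The order-$k$ prediction polynomial $A$ is stable, and $\int z^\ell\bar A\,d\mu=0$ for $1\le\ell\le k$.
- **(F2)** The measures $\mu$ and $s_k(\mu)|A|^{-2}d\lambda$ give the same integral to every trigonometric polynomial of degree at most $k$.
- **(F3)** As $k\to\infty$, $s_k(\mu)$ decreases to $\sigma^2(\mu):=\exp\int\log w\,d\lambda$, which may be zero.

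If $\mu$ is the spectral measure of a stationary series, then $\sigma^2(\mu)$ is the variance of its linear innovation.

### 2.2 Related Work

The regression estimators of Durbin (1960), Hannan and Rissanen (1982) and Tsay and Tiao (1984) also use lagged residuals. They return to the original series and re-estimate its autoregressive coefficients. This corrects the well-known bias of a short autoregression under moving-average errors. The procedure studied here makes no such correction.

The closest earlier construction is the adaptive cascade of Prandoni and Vetterli (1998), in which independently adapting low-order predictors successively refine a prediction. Jackson and Wood (1978) instead optimize the factors of a cascade jointly. That a short, independently fitted cascade can be suboptimal is not new. We know of no earlier result deciding whether infinitely many stages attain the innovation variance.

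Boosting and projection pursuit also refit residuals, but from a fixed dictionary. Our dictionary consists of lags of the current residual and changes at every stage. We borrow the subsequence argument of Jones (1987), and our condition on the schedule has the form of the condition for weak greedy algorithms in Temlyakov (2000). Their Hilbert-space estimate is replaced here by Lemmas 1 and 2. The truncation by an outer function in Lemma 2 is a standard device from the interpolation theory of Hardy spaces (Kislyakov, 1999).

The population recursion is also restarted GMRES (Saad and Schultz, 1986) for a unitary operator. Beckermann, Mertens and Vandebril (2017) describe the link between GMRES residuals and orthogonal polynomials. Vecharynski and Langou (2010) and Colbrook, Stepaniants and Townsend (2026) study restarted Krylov iterations at a fixed restart length. Our question is whether restarting changes the limit when the spectrum is infinite.

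## 3 The Multi-Stage Galerkin–ARIMA Procedure

### 3.1 Problem Setup and Notation

Let $y_t$ be the series after differencing. A *schedule* is a sequence of positive integers $k_1,k_2,\dots$. Put $e^{(0)}_t=y_t$. At stage $n$, regress $e^{(n-1)}_t$ by least squares on basis functions of

$$
\big(e^{(n-1)}_{t-1},\dots,e^{(n-1)}_{t-k_n}\big),
$$

using all times at which these lags are available. Call the residual $e^{(n)}_t$.

Given the fitted coefficients, the forecast $y_t-e^{(n)}_t$ depends only on values before time $t$. Unpenalized nonseasonal Galerkin–ARIMA is the case of two stages with $(k_1,k_2)=(p,q)$, where a stage with no lags is omitted.

### 3.2 The Population Cascade

Let $\mu_0=\mu$ be the spectral measure of $y$. Let $A_n$ be the order-$k_n$ prediction polynomial of $\mu_{n-1}$, and set

$$
d\mu_n=|A_n|^2d\mu_{n-1},\qquad v_n=\mu_n(\mathbb T),\qquad \nu_n=\mu_n/v_n .
$$

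With $B$ the backshift operator, $v_n$ is the variance of the population residual $A_n(B)\cdots A_1(B)y_t$.

A stable polynomial satisfies $\int\log|A|^2d\lambda=0$, so $\sigma^2(\mu_n)=\sigma^2(\mu)=:\sigma^2$ for all $n$. Hence $v_n$ decreases to a limit $v_\infty\ge\sigma^2$. When $\sigma^2>0$ we measure excess risk by

$$
D_n=\log(v_n/\sigma^2),\qquad 0\le n\le\infty .
$$

## 4 Theoretical Analysis of the Iterated Estimator

### 4.1 Assumptions

- **(A1)** *Stationarity.* The series is centered and covariance stationary, and $\mu$ has infinite support.
- **(A2)** *Nondeterminism.* $\sigma^2>0$.
- **(A3)** *Gaussian Galerkin setting.* The series is Gaussian and ergodic. Each stage uses a fixed finite family of linearly independent polynomials whose span contains the $k_n$ coordinate functions.

Assumption (A3) is used only to connect the sample procedure to the population cascade. Theorems 1–3 are statements about measures, and their proofs do not require $\mu$ to be symmetric.

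### 4.2 Large-Sample Limit

Fit $n$ stages on $N$ observations. Let $R_{n,N}$ be the mean squared error of the fitted forecast on an independent copy of the series, conditional on the training sample.

**Proposition 1 (Limit of the estimator).** *Under (A1) and (A3), for every fixed $n$, the coefficients fitted at stage $n$ converge almost surely to those of the linear predictor defined by $A_n$. Moreover, $R_{n,N}\to v_n$ almost surely.*

Conditional means of Gaussian vectors are linear, so the nonlinear basis functions drop out in the limit. The proof is in Appendix A.2.

### 4.3 Growing Orders

Call $n$ a *record* if $k_n\ge k_j$ for all $j<n$.

**Theorem 1 (Stagewise Szegő theorem).** *Assume (A1). Suppose that the schedule is unbounded and*

$$
\sum_{n\text{ a record}}\frac1n=\infty. \tag{1}
$$

*Then $v_\infty=\sigma^2$, and the population residual converges in mean square to the linear innovation of $y$. In particular, this holds for every nondecreasing unbounded schedule.*

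If $v_\infty>0$, the gain per stage tends to zero, and each fixed autocorrelation of the residual vanishes along the records. This does not identify the limit, since a spectral density with deep, narrow troughs can have small autocorrelations and still be very predictable. The proof must show that the accumulated filters do not create such troughs.

The main tool is a one-sided approximation whose constant does not depend on the degree. For stable $A$, write

$$
\eta(A)=\int|1/A-1|^2d\lambda .
$$

**Lemma 1 (Band-limited majorant).** *If $A$ is stable and $\deg A\le k$, there is a real trigonometric polynomial $h$ of degree at most $k$ such that*

$$
h\ge\log|A|^2\ \text{ on }\mathbb T,\qquad \int h\,d\lambda\le80\,\eta(A).
$$

For the cascade, $\eta(A_n)=v_{n-1}/v_n-1$. The costs of these majorants are therefore summable whenever $v_\infty>0$. The proofs are in Appendices A.3–A.5.

### 4.4 Bounded Orders

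Let $\rho_n(\ell)=\int z^\ell d\nu_n$ be the autocorrelations of the stage-$n$ residual.

**Theorem 2 (Stalling inequality).** *Assume (A1) and (A2). Let $n\ge1$ and $k=k_n$. Suppose that $k_j\le k$ for all $j>n$, and that $kD_{n-1}\le10^{-3}$. Then*

$$
D_n-D_\infty\ \le\ 8\sum_{\ell=1}^k|\rho_n(\ell)|^2\ \le\ 576\,k\,(D_{n-1}-D_n)\,D_n .
$$

*In particular, $D_\infty\ge0.4\,D_n$.*

The first inequality bounds the gain from all future stages by a population portmanteau statistic. The second says that stage $n$ has already made this statistic small relative to the remaining excess risk. The proof is in Appendix A.6.

**Theorem 3 (Finite termination or failure).** *Assume (A1) and (A2), and let the schedule be bounded.*

1. *We have $v_\infty=\sigma^2$ if and only if $v_n=\sigma^2$ for some finite $n\ge1$. In that case $y$ is a finite-order autoregression.*
2. *The first such $n$ either equals $1$ or satisfies $k_n>k_{n-1}$. Thus, for a nonincreasing schedule, $v_\infty=\sigma^2$ if and only if $y$ is an autoregression of order at most $k_1$.*
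3. *If $\Phi(B)y_t=\Theta(B)\epsilon_t$, with $\epsilon_t$ white noise, $\Phi$ and $\Theta$ stable and coprime, and $\deg\Theta\ge1$, then $v_\infty>\sigma^2$.*

For example, infinitely many first-order stages never whiten an AR(2) process of exact order two, even when its polynomial has two real linear factors. The proof is in Appendix A.7. Theorems 1 and 3 together give the dichotomy announced in the introduction.

**Corollary 1.** *Assume (A1) and (A2), and suppose that $y$ is not a finite-order autoregression. A nondecreasing schedule satisfies $v_\infty=\sigma^2$ if and only if $k_n\to\infty$.*

### 4.5 Risk Comparison with a Single Autoregression

**Proposition 2 (Value of additional stages).** *Let $y$ be as in Theorem 3(3), and put $\kappa=\max w/\min w$. For each $k$, take any schedule with $k_1=k_2=k$ and all later orders at most $k$. As $k\to\infty$,*

$$
\frac{D_\infty}{D_2}\to1,\qquad \liminf\frac{D_\infty}{D_1}\ge\frac1\kappa .
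$$

*If $y_t=\epsilon_t+\theta\epsilon_{t-1}$ with $0<|\theta|<1$, then $D_\infty/D_1\to1-\theta^2$.*

Thus the second stage can improve the excess risk by a constant factor, and later stages add nothing to first order. The proof is in Appendix A.8.

## 5 Calculations for Synthetic Processes

### 5.1 Noisy ARMA

The first synthetic design of Liu and Lin is

$$
y_t=0.6y_{t-1}-0.3y_{t-2}+0.5\epsilon_{t-1}+\epsilon_t,\qquad\sigma^2=1 .
$$

Its autocovariances at lags $0$ to $3$ are approximately $2.3899$, $1.4876$, $0.1756$ and $-0.3409$. With the true orders $(2,1)$, the normal equations give the following limits.

| Stage | Model coefficients | Limiting fitted coefficients | Risk |
|---|---|---|---|
| 1 | $0.6,\ -0.3$ | $0.942,\ -0.513$ | $1.079$ |
| 2 | $0.5$ | $0.122$ | $1.063$ |

The proof of the oracle theorem in Liu and Lin (2025) replaces the two regressions by one joint regression containing the true lagged innovations. The table shows that this replacement changes the probability limit.

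### 5.2 First-Order Moving Average

For the MA(1) process, $s_k(\mu)/\sigma^2=(1-\theta^{2k+4})/(1-\theta^{2k+2})$. One extra lag in the first stage therefore multiplies $D_1$ by $\theta^2+o(1)$. Infinitely many extra stages of order $k$ multiply it by $1-\theta^2+o(1)$. When $\theta^2<1/2$ and $k$ is large, the single extra lag is better.

### 5.3 A Seasonal First Stage

Theorem 1 needs consecutive lags. Suppose that the first stage uses only lags $1$ and $m\ge3$, as the seasonal version of the estimator permits. Apply it to a Gaussian AR(2) process with inverse roots $re^{\pm i\omega}$, where $\sin((m-1)\omega)\ne0$.

As $r\uparrow1$, the autocorrelations tend to $\cos\ell\omega$. By the normal equations, the coefficient $b$ of lag $m$ tends to $-\sin\omega/\sin((m-1)\omega)$. This is arbitrarily large in modulus for $\omega$ near $\pi/(m-1)$.

By Jensen's formula, the fitted filter satisfies $\exp\int\log|A|^2d\lambda\ge b^2$. The residual thus has innovation variance at least $b^2\sigma^2$. Since the residual is Gaussian, no later stages, linear or nonlinear, can bring the risk below this level.

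## 6 Discussion and Future Work

Theorem 1 has an operator form. Let $U$ be unitary on a complex Hilbert space, and let $\mu$ be the spectral measure of an initial residual $r_0$. Restarted GMRES produces $r_n=A_n(U)r_{n-1}$. For nondecreasing unbounded restart lengths, $r_n$ converges in norm to the element of least norm in $r_0+\overline{\operatorname{span}}\{U^\ell r_0:\ell\ge1\}$. This is also the limit of GMRES without restarts. If $\mu$ has finite support, both methods terminate.

Three questions remain open. We do not know whether condition (1) can be dropped for unbounded schedules that are not monotone. Our statistical limit takes $N\to\infty$ before $n\to\infty$, and gives no rule for choosing the number of stages from a finite sample. Finally, for non-Gaussian data our theorems cover linear stages only, and nonlinear bases may then have different limits.

## 7 Conclusion

Whether repeated residual projection reaches the optimal linear forecast depends on the lag orders. Any monotone growth to infinity suffices, although no fitted factor is ever revised. With bounded orders, a nondeterministic series is either whitened exactly in finitely many stages or keeps a positive excess risk in the limit. Every stable invertible ARMA model with a nontrivial moving-average part falls in the second case.

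## References

- Beckermann, B., Mertens, C., and Vandebril, R. (2017). On a fast Arnoldi method for BML matrices. arXiv:1702.00671.
- Colbrook, M. J., Stepaniants, G., and Townsend, A. (2026). A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659.
- Durbin, J. (1960). The fitting of time-series models. *Rev. Int. Statist. Inst.* 28.
- Hannan, E. J., and Rissanen, J. (1982). Recursive estimation of mixed autoregressive-moving average order. *Biometrika* 69.
- Jackson, L. B., and Wood, S. L. (1978). Linear prediction in cascade form. *IEEE Trans. Acoust. Speech Signal Process.* 26.
- Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* 15.
- Kislyakov, S. V. (1999). Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.* 13.
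- Liu, H., and Lin, Z. (2025). A projection-based ARIMA framework for nonlinear dynamics in macroeconomic and financial time series: closed-form estimation and rolling-window inference. arXiv:2507.07469.
- Prandoni, P., and Vetterli, M. (1998). An FIR cascade structure for adaptive linear prediction. *IEEE Trans. Signal Process.* 46.
- Saad, Y., and Schultz, M. H. (1986). GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.* 7.
- Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society.
- Temlyakov, V. N. (2000). Weak greedy algorithms. *Adv. Comput. Math.* 12.
- Tsay, R. S., and Tiao, G. C. (1984). Consistent estimates of autoregressive parameters and extended sample autocorrelation function for stationary and nonstationary ARMA models. *J. Amer. Statist. Assoc.* 79.
- Vecharynski, E., and Langou, J. (2010). The cycle-convergence of restarted GMRES for normal matrices is sublinear. *SIAM J. Sci. Comput.* 32.
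- Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.

## Appendix A. Proofs of Theoretical Results

### A.1 Additional notation

Integrals with no measure shown, and all $L^p$ norms, are taken with respect to $\lambda$. Fourier coefficients are $\hat f(\ell)=\int f z^{-\ell}$, and the *spectrum* of $f$ is the support of $\hat f$. The letter $C$ denotes absolute constants.

Let $\mathcal T_k$ be the real trigonometric polynomials of degree at most $k$, and let $\mathcal P_k=\operatorname{span}_{\mathbb C}\{z,\dots,z^k\}$. For $p\in\mathcal P_k$ we have $\|p\|_\infty\le\sqrt k\|p\|_2$.

Let $A$ be the order-$k$ prediction polynomial of a probability measure $\nu$. Put $\psi=1/A-1$ and $\eta=\eta(A)$. Since $\int\psi=0$, (F2) gives

$$
s_k(\nu)=\frac1{1+\eta},\qquad \int H\,d\nu=\int Hb\quad(H\in\mathcal T_k),\qquad b:=\frac{|1+\psi|^2}{1+\eta}. \tag{2}
$$

If $p$ is a polynomial of degree at most $k_n$, then $p-p(0)A_n\in\mathcal P_{k_n}$. Hence (F1) gives

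$$
\int\frac p{A_n}\,d\mu_n=\int p\bar A_n\,d\mu_{n-1}=p(0)\,v_n. \tag{3}
$$

### A.2 Proof of Proposition 1

We use induction on $n$. The residual $e^{(n-1)}_t$ is a polynomial jointly in the previously fitted coefficients and finitely many lags of $y$. Each entry of the normalized stage-$n$ normal equations is therefore a polynomial in those fitted coefficients, with sample averages of monomials in $y$ as its coefficients.

By the ergodic theorem and the induction hypothesis, these entries converge almost surely to the corresponding moments of the Gaussian process with spectral measure $\mu_{n-1}$. That measure has infinite support, so the lag vector is a nondegenerate Gaussian vector. The limiting Gram matrix is thus positive definite.

The fitted function consequently converges, coefficientwise, to the population projection on the span of the basis. The conditional mean is linear and lies in this span, so it equals that projection. Finally, $R_{n,N}$ is a polynomial in the fitted coefficients, and so it converges to $v_n$. ∎

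### A.3 Proof of Lemma 1

Put $u=\log|A|^2$, $\psi=1/A-1$ and $\eta=\|\psi\|_2^2$. If $\eta=0$, take $h=0$. We may therefore assume $\eta>0$ and $k\ge1$.

*Step 1: duality.* The functional

$$
\pi(f)=\inf\Big\{\int h:\ h\in\mathcal T_k,\ h\ge f\Big\}
$$

is sublinear on real $C(\mathbb T)$. By Hahn–Banach there is a linear $L\le\pi$ with $L(u)=\pi(u)$. Such an $L$ is positive and agrees with $\lambda$ on $\mathcal T_k$. It therefore suffices to prove

$$
\int u\,d\chi\le78\eta \tag{4}
$$

for every probability measure $\chi$ with $\hat\chi(\ell)=0$ for $0<|\ell|\le k$.

*Step 2: high frequencies are of second order.* Write $u=-2\operatorname{Re}\psi+R$. Since $\log|1+\psi|^2\le2\operatorname{Re}\psi+|\psi|^2$, we have $R\ge-|\psi|^2$. Also $\int R=0$. Hence

$$
\|u+2\operatorname{Re}\psi\|_1\le2\eta. \tag{5}
$$

On $\mathbb T$ put $Y=\bar A/A-1$. Its spectrum lies in $[-k,\infty)$, and $|1+Y|=1$. From $(1+Y)(1+\bar\psi)=1+\psi$ we obtain

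$$
Y=\psi-(1+Y)\bar\psi,\qquad |Y|\le2|\psi|,\qquad Y+\bar Y=-|Y|^2 .
$$

Let $g$ be bounded with spectrum in $(k,\infty)$. Then $\int\bar Y\bar g=\int\bar\psi\bar g=0$. The identities above give

$$
\int\psi\bar g=-\int\bar Y\psi\bar g,\qquad \int Y\bar g=-\int|Y|^2\bar g .
$$

Together with (5), these imply

$$
\Big|\int u\bar g\Big|\le4\eta\|g\|_\infty,\qquad\Big|\int Y\bar g\Big|\le4\eta\|g\|_\infty. \tag{6}
$$

*Step 3: passage to an annulus.* Let $r=2^{-1/k}$, and put $u_t(\zeta)=\log|A(t\zeta)|^2$ for $\zeta\in\mathbb T$.

Consider a harmonic function on $r<|z|<1/r$ with continuous boundary values $f_1$ and $f_2$. By separation of variables, its restriction to $\mathbb T$ is $\omega*(f_1+f_2)$, where

$$
\hat\omega(\ell)=\frac1{r^\ell+r^{-\ell}} .
$$

The kernel $\omega$ is even, and it is nonnegative by the maximum principle. Apply the maximum principle to the subharmonic function $\log(|A|^2+\varepsilon)$ and let $\varepsilon\downarrow0$. This gives $u\le\omega*(u_r+u_{1/r})$. Therefore

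$$
\int u\,d\chi\le\int(u_r+u_{1/r})\Lambda,\qquad\Lambda:=\omega*\chi=\tfrac12+\Gamma+\bar\Gamma\ge0, \tag{7}
$$

where $\Gamma(z)=\sum_{\ell>k}\hat\omega(\ell)\hat\chi(\ell)z^\ell$.

To bound $\Gamma$, put $G(z)=\sum_{\ell>k}\hat\chi(\ell)z^\ell$. The Poisson integral of $\chi$ is $1+2\operatorname{Re}G>0$, so $G/(1+G)$ maps the disc into itself. It vanishes to order greater than $k$ at the origin. Schwarz's lemma gives $|G(z)|\le|z|^k/(1-|z|^k)$. Since $\Gamma(\zeta)=\sum_{j\ge0}(-1)^jG(r^{2j+1}\zeta)$, we get

$$
\|\Gamma\|_\infty\le\sum_{j\ge0}\frac1{2^{2j+1}-1}\le\frac54,\qquad0\le\Lambda\le3 .
$$

*Step 4: the two boundary terms.* Write $\Gamma_r(\zeta)=\Gamma(r\zeta)$, so that $\|\Gamma_r\|_\infty\le5/4$. The function $u_r$ has mean zero and Fourier coefficients $r^{|\ell|}\hat u(\ell)$. By (6),

$$
\int u_r\Lambda=2\operatorname{Re}\int u\,\overline{\Gamma_r}\le10\eta .
$$

The function $\overline{A(1/\bar z)}/A(z)-1$ is analytic for $0<|z|\le1$ and equals $Y$ on $\mathbb T$. Let

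$$
X(\zeta)=\sum_{\ell\ge-k}\hat Y(\ell)r^\ell\zeta^\ell
$$

be its value at $r\zeta$. Then

$$
u_{1/r}-u_r=\log|1+X|^2\le2\operatorname{Re}X+|X|^2,\qquad\|X\|_2^2\le r^{-2k}\|Y\|_2^2\le16\eta .
$$

We have $\operatorname{Re}\hat Y(0)\le0$ and $\int X\Gamma=0$. Using (6) again,

$$
2\operatorname{Re}\int X\Lambda\le2\Big|\int Y\,\overline{\Gamma_r}\Big|\le10\eta .
$$

The right side of (7) is thus at most $2\cdot10\eta+10\eta+3\cdot16\eta=78\eta$. This proves (4). ∎

### A.4 A trimming lemma

**Lemma 2.** *Let $\nu$ be a probability measure with infinite support, let $A$ be its order-$k$ prediction polynomial, and put $\eta=\eta(A)$. There is a positive measure $\nu'\le\nu$ with $\nu'(\mathbb T)\ge1-20\eta$ such that every stable $F$ of degree at most $k$ satisfies*

$$
\int\log|F|^2d\nu'\le C\Big(\eta(F)+\sqrt{\eta\,\eta(F)}\Big).
$$

*Proof.* We use the notation of (2).

*Step 1: removal of heavy arcs.* Divide $\mathbb T$ into $2(k+1)$ equal half-open arcs. Call an arc $I$ *heavy* if $\nu(I)>20\lambda(I)$. Let $\nu'$ be the restriction of $\nu$ to the remaining arcs.

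The Fejér kernel $K$ of degree $k$ is at least $4(k+1)/\pi^2$ at angles of modulus at most $\pi/(k+1)$. By (2), at every point of an arc $I$,

$$
\frac{\nu(I)}{5\lambda(I)}\le K*\nu=K*b\le2+2K*|\psi|^2 .
$$

On a heavy arc the left side exceeds $4$, so $\nu(I)/(10\lambda(I))\le2K*|\psi|^2$ there. Integrating over the heavy arcs gives

$$
(\nu-\nu')(\mathbb T)\le20\eta. \tag{8}
$$

For $H\in\mathcal T_k$, with angular derivative $H'$,

$$
\lambda(I)\sup_I|H|\le\int_I|H|+\frac\pi{k+1}\int_I|H'| .
$$

Sum over the remaining arcs and use Bernstein's inequality $\|H'\|_1\le k\|H\|_1$ (Zygmund, 1959, Chapter X). This gives

$$
\int|H|\,d\nu'\le20(1+\pi)\|H\|_1. \tag{9}
$$

*Step 2: truncation within $\mathcal T_k$.* Fix $H\in\mathcal T_k$ and $t>0$, and put $J=\int\min(H^2/t,|H|)$. We claim that $H=H^\flat+H^\sharp$, with both terms in $\mathcal T_k$ and

$$
\|H^\flat\|_\infty\le2t,\qquad\|H^\flat\|_2\le2\sqrt{tJ},\qquad\|H^\sharp\|_1\le7J. \tag{10}
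$$

Let $W$ be the outer function with $|W|=\min(1,t/|H|)$ on $\mathbb T$ and $W(0)>0$. Then

$$
\|1-W\|_2^2\le2(1-W(0))\le2\int\log^+\frac{|H|}t\le\frac{2J}t .
$$

We have $\|HW\|_\infty\le t$ and $\|HW\|_2^2\le tJ$. Splitting according to whether $|H|>t$,

$$
\|H(1-W)\|_1\le2J+\sqrt{tJ}\sqrt{2J/t}\le3.5\,J .
$$

Define the real-linear operator

$$
\mathcal Mf=2\operatorname{Re}\sum_\ell\Big(1-\frac{|\ell+k|}{2k}\Big)_+\hat f(\ell)z^\ell .
$$

The sum is a convolution with a modulated Fejér kernel, so $\mathcal M$ has norm at most $2$ on every $L^p$. It maps functions with spectrum in $[-k,\infty)$ into $\mathcal T_k$. For $|\ell|\le k$, the weights at $\ell$ and $-\ell$ add to one, so $\mathcal MH=H$. Taking $H^\flat=\mathcal M(HW)$ and $H^\sharp=\mathcal M(H(1-W))$ proves (10).

*Step 3: comparison with $\lambda$.* Since $b-1=(2\operatorname{Re}\psi+|\psi|^2-\eta)/(1+\eta)$, formulas (2) and (8) give

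$$
\Big|\int H^\flat d\nu'-\int H^\flat\Big|\le2\sqrt\eta\,\|H^\flat\|_2+22\eta\|H^\flat\|_\infty .
$$

Apply (9) to $H^\sharp$ and use (10). We obtain

$$
\Big|\int H\,d\nu'-\int H\Big|\le C(J+t\eta).
$$

For any decomposition $H=H_1+H_2$ into bounded functions, $J\le2\|H_1\|_1+4\|H_2\|_2^2/t$. Taking the infimum over $t$ gives

$$
\Big|\int H\,d\nu'-\int H\Big|\le C\big(\|H_1\|_1+\sqrt\eta\,\|H_2\|_2\big). \tag{11}
$$

*Step 4: conclusion.* Let $H$ be the majorant of $\log|F|^2$ from Lemma 1. Then

$$
\big\|H-\log|F|^2\big\|_1=\int H\le80\eta(F).
$$

Take $H_2=-2\operatorname{Re}(1/F-1)$ and $H_1=H-H_2$. Then $\|H_2\|_2\le2\sqrt{\eta(F)}$, and (5) gives $\|H_1\|_1\le82\eta(F)$. Since $\int\log|F|^2d\nu'\le\int H\,d\nu'$, inequality (11) proves the lemma. ∎

### A.5 Proof of Theorem 1

We know that $v_\infty\ge\sigma^2$, so we may assume $v_\infty>0$. By (2), $\eta_n:=\eta(A_n)=v_{n-1}/v_n-1$. Hence $\sum\eta_n<\infty$.

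Condition (1) yields an infinite set $\mathcal N$ of records along which $n\eta_n\to0$. Along $\mathcal N$ we have $k_n=\max_{j\le n}k_j\to\infty$. By Cauchy–Schwarz, we also have

$$
\sqrt{\eta_n}\sum_{j<n}\sqrt{\eta_j}\le\sqrt{n\eta_n}\Big(\sum_j\eta_j\Big)^{1/2}\longrightarrow0. \tag{12}
$$

For $n\in\mathcal N$, apply Lemma 2 to $\nu_{n-1}$ with $k=k_n$. Call the trimmed measure $\tau_n$ and its mass $c_n$. Then $c_n\to1$.

The corresponding density $b_n$ in (2) satisfies $\|b_n-1\|_1\le2\sqrt{\eta_n}+2\eta_n$. Each Fourier coefficient of $\tau_n$ therefore converges to that of $\lambda$. Thus $\tau_n\to\lambda$ weakly along $\mathcal N$.

Fix a stage $n_0$ and a stable polynomial $F$. For $n>n_0$ put

$$
V_n=\log|F|^2-\sum_{n_0<j<n}\log|A_j|^2 .
$$

For large $n\in\mathcal N$, Jensen's inequality gives

$$
\int|F|^2d\mu_{n_0}=v_{n-1}\int e^{V_n}d\nu_{n-1}\ge v_{n-1}\,c_n\exp\Big(\frac1{c_n}\int V_n\,d\tau_n\Big).
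$$

By weak convergence, $\int\log|F|^2d\tau_n\to0$. Since $n$ is a record, every earlier $A_j$ has degree at most $k_n$, and Lemma 2 applies to it:

$$
\sum_{n_0<j<n}\int\log|A_j|^2d\tau_n\le C\sum_{j>n_0}\eta_j+C\sqrt{\eta_n}\sum_{j<n}\sqrt{\eta_j}.
$$

Let $n\to\infty$ in $\mathcal N$ and use (12). We obtain

$$
\int|F|^2d\mu_{n_0}\ge v_\infty\exp\Big(-C\sum_{j>n_0}\eta_j\Big).
$$

By (F1) and (F3), the infimum of the left side over stable $F$ is $\sigma^2(\mu_{n_0})=\sigma^2$. Letting $n_0\to\infty$ gives $\sigma^2\ge v_\infty$.

Finally, the population residual minus the innovation lies in the closed linear span of the past. It is orthogonal to the innovation, so its variance is $v_n-\sigma^2$, which tends to zero. ∎

### A.6 Proof of Theorem 2

*Step 1: near-white measures.* Let $w_j$ be the density of the absolutely continuous part of $\nu_j$, so that $\int\log w_j=-D_j$. Put $\xi=\sqrt{w_j}-1$. By Jensen's inequality,

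$$
\int\xi^2+\nu_{j,\rm s}(\mathbb T)=2-2\int\sqrt{w_j}\le2-2e^{-D_j/2}\le D_j .
$$

Since $d\nu_j-d\lambda=(2\xi+\xi^2)d\lambda+d\nu_{j,\rm s}$, every continuous $f$ satisfies

$$
\Big|\int f\,d\nu_j-\int f\Big|\le2\sqrt{D_j}\,\|f\|_2+D_j\|f\|_\infty. \tag{13}
$$

For $j\ge n-1$ we have $kD_j\le10^{-3}$. Hence, for such $j$,

$$
\Big|\int f\,d\nu_j-\int f\Big|\le0.1\,\|p\|_2^2\qquad\text{whenever }|f|\le|p|^2,\ p\in\mathcal P_k. \tag{14}
$$

For $j\ge n$, write $A_j=1-a_j$ with $a_j\in\mathcal P_k$, and put $d_j=D_{j-1}-D_j$. By (F1),

$$
\int|a_j|^2d\nu_{j-1}=1-e^{-d_j}\le d_j .
$$

Then (14) gives

$$
\|a_j\|_2^2\le2d_j,\qquad\|a_j\|_\infty\le\sqrt{2kd_j}\le0.05. \tag{15}
$$

*Step 2: the second inequality.* Put $\beta^2=\sum_{\ell=1}^k|\rho_n(\ell)|^2$. Then $\beta$ is the supremum of $|\int p\,d\nu_n|$ over $p\in\mathcal P_k$ with $\|p\|_2=1$.

Let $\psi=1/A_n-1$. By (15), $\|\psi\|_\infty\le2\sqrt{2kd_n}$. For $p$ as above, (3) gives $\int p\,d\nu_n=-\int p\psi\,d\nu_n$, while $\int p\psi=0$ by analyticity. Hence (13) yields

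$$
\beta\le\|\psi\|_\infty\big(2\sqrt{D_n}+\sqrt k\,D_n\big)\le3\sqrt{D_n}\,\|\psi\|_\infty .
$$

Thus $\beta^2\le72\,kd_nD_n$, which is the second inequality of the theorem. It also follows that $8\sqrt k\,\beta\le8\sqrt{72}\cdot10^{-3}<0.07$.

*Step 3: all later stages together.* For $n'\ge n$ put

$$
S=\sum_{n<j\le n'}a_j,\qquad\delta=D_n-D_{n'},\qquad V=\sum_{n<j\le n'}\log|A_j|^2=-2\operatorname{Re}S+R .
$$

Here $R=\sum R_j$, with $R_j=\log|1-a_j|^2+2\operatorname{Re}a_j$. We have $\int R_j=0$ and $|R_j|\le2|a_j|^2$. By (14) and (15),

$$
\|R\|_\infty\le4k\delta\le0.004,\qquad\Big|\int R\,d\nu_n\Big|\le0.4\,\delta,\qquad\int|R|\,d\nu_n\le5\delta .
$$

In particular, $\int R^2d\nu_n\le0.02\,\delta$. Since $\int(\operatorname{Re}S)^2=\|S\|_2^2/2$, inequality (14) also gives

$$
\int(\operatorname{Re}S)^2d\nu_n\ge0.4\,\|S\|_2^2 .
$$

Suppose for the moment that $\|S\|_\infty\le1/4$. Then $|V|\le1$, so $e^V\ge1+V+V^2/3$. Moreover, $V^2\ge2(\operatorname{Re}S)^2-R^2$. As $\delta\le10^{-3}$, we obtain

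$$
1-0.99\,\delta\ \ge\ e^{-\delta}=\int e^Vd\nu_n\ \ge\ 1-2\beta\|S\|_2-0.4\,\delta+\frac{0.8\|S\|_2^2-0.02\,\delta}3 .
$$

Therefore $\delta/2+\|S\|_2^2/4\le2\beta\|S\|_2$, which implies

$$
\|S\|_2\le8\beta,\qquad\delta\le8\beta^2. \tag{16}
$$

We remove the supposition by induction on $n'$. It holds at $n'=n$, where $S=0$. If it holds at $n'$, then (16) gives $\|S\|_\infty\le8\sqrt k\,\beta<0.07$. By (15), the next term adds at most $0.05$, so the supposition holds at $n'+1$.

Thus (16) holds for every $n'$. Letting $n'\to\infty$ proves the first inequality. The last assertion follows because $576\,kd_n\le0.576$. ∎

### A.7 Proof of Theorem 3

*Part 1.* If $v_n=\sigma^2$ for some $n$, then $v_\infty=\sigma^2$ by monotonicity. Conversely, suppose $D_\infty=0$, and let $k=\limsup k_n$. Choose $n$ so large that $k_n=k$, all later orders are at most $k$, and $kD_{n-1}\le10^{-3}$. Theorem 2 gives $0\ge0.4D_n$, so $D_n=0$.

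Inequality (13), which needs no smallness assumption, now gives $\nu_n=\lambda$. Hence

$$
d\mu=\sigma^2|A_1\cdots A_n|^{-2}d\lambda,
$$

which is the spectral measure of a finite autoregression.

*Part 2.* Let $n\ge1$ be the first index with $D_n=0$. Suppose that $n\ge2$ and $k_n\le k_{n-1}$. Then $A_n\ne1$, so $d=\deg A_n$ lies between $1$ and $k_{n-1}$. Also $d\mu_{n-1}=\sigma^2|A_n|^{-2}d\lambda$.

The polynomial $p(z)=z^d\,\overline{A_n(1/\bar z)}$ has $p(0)\ne0$. Applying (3) at stage $n-1$ gives

$$
p(0)\,v_{n-1}=\sigma^2\int\frac{z^d\bar A_n}{A_{n-1}|A_n|^2}=\sigma^2\int\frac{z^d}{A_{n-1}A_n}=0,
$$

a contradiction.

For a nonincreasing schedule, success therefore requires $D_1=0$. This holds exactly when $y$ is an autoregression of order at most $k_1$.

*Part 3.* Suppose $v_\infty=\sigma^2$. By Part 1, there is a stable $P$ such that $\Theta P/\Phi$ has constant modulus on $\mathbb T$. This function is analytic and zero-free on the closed disc, and it equals $1$ at the origin. Hence $\Theta P=\Phi$, which contradicts coprimality. ∎

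### A.8 Proof of Proposition 2

Put $g=\Theta/\Phi$, so that $w=\sigma^2|g|^2$. Truncating the Taylor series of $1/g$ shows that $D_1$ decays geometrically in $k$. In particular, $kD_1\to0$. All the $D_n$ are positive by Theorem 3. Theorem 2 with $n=2$ gives $D_\infty/D_2\to1$, and (15) gives $\|a_2\|_\infty\to0$.

Let $x=A_1g-1$. It has spectrum in $[1,\infty)$, and

$$
e^{D_1}-1=\|x\|_2^2,\qquad e^{D_2}-1=\min_{a\in\mathcal P_k}\|x-a-ax\|_2^2 .
$$

The minimum is attained at $a_2$. Let $\Pi_j$ denote the projection onto frequencies greater than $j$. Applying $\Pi_k$ at $a=a_2$ gives a lower bound, and choosing $a=x-\Pi_kx$ gives an upper bound:

$$
\|\Pi_kx\|_2-\|a_2\|_\infty\|x\|_2\le\sqrt{e^{D_2}-1}\le\|\Pi_kx\|_2+\sqrt k\,\|x\|_2^2 .
$$

Consequently,

$$
\frac{D_2}{D_1}=\frac{\|\Pi_kx\|_2^2}{\|x\|_2^2}+o(1). \tag{17}
$$

By (F1), the Fourier coefficients of $\bar gx$ at $1,\dots,k$ vanish. Multiplication by $\bar g$ or $1/\bar g$ does not raise frequencies, so

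$$
x=\Pi_0\big(\bar g^{-1}\Pi_0(\bar gx)\big)=\Pi_0\big(\bar g^{-1}\Pi_k(\bar g\,\Pi_kx)\big).
$$

Thus $\|x\|_2\le\|1/g\|_\infty\|g\|_\infty\|\Pi_kx\|_2=\sqrt\kappa\,\|\Pi_kx\|_2$. With (17), this proves $\liminf D_\infty/D_1\ge1/\kappa$.

If $g=1+\theta z$, then $x$ is a polynomial of degree at most $k+1$. The vanishing coefficients give $\hat x(\ell)=-\theta\,\hat x(\ell+1)$ for $1\le\ell\le k$. Hence

$$
\frac{\|\Pi_kx\|_2^2}{\|x\|_2^2}=\frac{1-\theta^2}{1-\theta^{2k+2}}\longrightarrow1-\theta^2 ,
$$

and (17) proves the last assertion. ∎
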